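# Optimal Linear Convergence of Hybrid Stochastic ADMM for Nonconvex Finite Sums under a Global Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of linear convergence for linearly constrained problems whose objective is an average of $N$ smooth nonconvex functions plus a weakly convex nonsmooth term. We assume the usual range condition and a global error bound to the optimal set, with condition number $\kappa$. Let $\kappa$ exceed an absolute constant and let $\varepsilon\le\kappa^{-2}$. If the solution is unique, reducing the KKT residual by the factor $\varepsilon$ takes

$$\Theta\Big(N+\Big(\kappa^2\min\{\sqrt N,\kappa\}+\frac{N}{\log 2N}\Big)\log\frac1\varepsilon\Big)$$

component gradients, for randomized algorithms in unrestricted dimension. Thus the factor $\sqrt N$ of variance reduction stops growing at $N=\kappa^2$. The bound is attained by a stochastic ADMM with a hybrid SARAH–SVRG estimator and any dual stepsize in $(0,2)$. Its constants depend only on that stepsize and on the conditioning of the constraint. Without uniqueness the improvement is impossible: for $N\le\kappa^4$ the complexity is $\Theta(\sqrt N\kappa^2\log(1/\varepsilon))$, even when the solution set is convex and compact.

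## I. Introduction

Many regularized learning models have the form

$$\min_{x,y}\ F(x,y):=f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\qquad f=\frac1N\sum_{i=1}^N f_i. \tag{1}$$

Here each $f_i$ is smooth, $g$ is a nonsmooth regularizer such as SCAD, and neither needs to be convex. Stochastic versions of the alternating direction method of multipliers (ADMM) solve (1) while reading only a few components per iteration. Their linear convergence is usually derived from an error bound of Luo–Tseng type [2]. This paper asks how fast that convergence can be.

### A. Motivation and Related Work

Variance-reduced ADMM for nonconvex problems was studied in [3], [4], and deterministic inexact ADMM with dual stepsize $s\in(0,2)$ in [5]. Zeng, Bai, Wang and Wang [1] brought these lines together and added the hybrid estimator of Tran-Dinh et al. [6], a close relative of STORM [7]. They asked whether hybrid estimators can give linearly convergent nonconvex ADMM. Their theorem gives a linear rate down to a level proportional to the gradient variance. It leaves open how many gradients are needed, and whether mixing two estimators improves that number.

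The usual way to count gradients is to convert the error bound into a Polyak–Łojasiewicz (PL) inequality [8], [9]. An error bound with condition number $\kappa$ gives a PL condition number $O(\kappa^2)$. Known PL results then give the first three rows of Table I, for smooth problems or convex $g$.

**Table I.** Component gradients per halving of the residual.

| Method | Solution set | Cost | Matching lower bound |
|---|---|---|---|
| Proximal gradient [8] | arbitrary | $N\kappa^2$ | |
| Proximal SVRG [10] | arbitrary | $N+N^{2/3}\kappa^2$ | |
| SARAH, SPIDER, PAGE [11]–[13] | arbitrary | $N+\sqrt N\kappa^2$ | this paper, for $N\le\kappa^4$ |
| Hybrid ADMM (this paper, amortized) | one point | $N/\log 2N+\kappa^3$ | this paper, for $N\ge\kappa^2$ |

Under the PL inequality alone, lower bounds are known for one function [14], for finite sums with averaged smoothness [15], and for individually smooth components [16]. They do not settle the error-bound problem. An error bound also controls the distance between iterates, and hence the variance of an estimator. Passing to the PL inequality weakens this control.

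Our lower bounds use several earlier ideas:

- Random directions, flat gates, soft projections and a hidden deep well come from [17], [18].
- Spreading a hidden direction weakly over all components is the dense weak hiding of Peng, Tang and Jia [16]. We use an orthonormal-frame form of it, which also appears in [19].
- Neighboring paths with opposite slopes occur in [20], and erasing old information by a backward step recalls reversible computation [21].

The term $N/\log N$ is known from convex finite sums [22], and nested snapshots were used in [23].

### B. Contributions

We address two questions.

- *What is the best linear rate that any stochastic method can attain under an error bound?*
- *Can a hybrid estimator improve on the known rates of both estimators that it mixes?*

**A Faster Hybrid ADMM.** Under a global error bound and uniqueness of the solution, a hybrid SARAH–SVRG ADMM halves the residual with $O(\kappa^3+N/\log 2N)$ amortized gradients. It has no variance floor and stores no gradient table. At $N=\kappa^3$ its cost is $\kappa^3$, against the bounds $\kappa^{7/2}$ for SARAH and $\kappa^4$ for SVRG. The rate persists with high probability under a local error bound, provided the method starts close to a local minimizer.

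**A Matching Lower Bound.** We prove that $\Omega(\kappa^2\min\{\sqrt N,\kappa\}\log(1/\varepsilon))$ gradients are necessary, even when $g=0$ and there is only one stationary point. The main new device is a hard chain that erases its own past. It fits a long descent path into a bounded ball without creating other stationary points.

**The Price of Nonuniqueness.** For convex compact solution sets and $N\le\kappa^4$, we prove the lower bound $\Omega(\sqrt N\kappa^2\log(1/\varepsilon))$. Uniqueness therefore changes the complexity by a polynomial factor. Both lower bounds require $\kappa$ above an absolute constant and $\varepsilon\le\kappa^{-2}$.

### C. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_A$ is the smallest positive eigenvalue of $AA^\top$. We write $w=(x,y,\lambda)$. A batch $S$ consists of independent uniform indices, and $\nabla f_S$ is the average of their gradients. A function is $L$-smooth if its gradient is $L$-Lipschitz. The positive constants $c,C$ may change from line to line. They depend only on $s$ and $\sigma_A$ in the upper bounds, and are absolute in the lower bounds.

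## II. Preliminaries

**Assumption 1.**

(a) Each $f_i$ is $L$-smooth.

(b) The function $g$ is proper and lower semicontinuous, and $g+\frac L2\|\cdot\|^2$ is convex.

(c) $A\ne0$, $\|A\|\le1$, $\|B\|\le1$, and $\operatorname{Range}(B)\cup\{b\}\subseteq\operatorname{Range}(A)$.

The norm bounds in (c) only fix the scale of the constraint.

**Definition 1.** The KKT residual $R(w)\ge0$ is given by

$$R(w)^2=\|\nabla f(x)-A^\top\lambda\|^2+\operatorname{dist}(B^\top\lambda,\partial g(y))^2+L^2\|Ax+By-b\|^2 .$$

**Assumption 2 (Global error bound).** The set $Z^*$ of optimal pairs is nonempty, and for some $\kappa\ge1$,

$$L\operatorname{dist}((x,y),Z^*)\le\kappa R(w)\qquad\text{for all }w. \tag{2}$$

We write $F^*$ for the optimal value. Starting points are assumed to have finite residual. No bound on the variance of the $\nabla f_i$ is required.

**Definition 2.** An algorithm knows $A,B,b,g,L,N,\kappa$ and a starting point $w^0$. One query returns the value and gradient of a chosen $f_i$ at a chosen point. Randomness, memory and other computation are unrestricted.

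Fix $\sigma_0\in(0,1]$. Let $\mathcal Q(N,\kappa,\varepsilon)$ be the least query budget that guarantees an output $\hat w$ with $\mathbb E R(\hat w)^2\le\varepsilon^2R(w^0)^2$ on all instances, of all dimensions, that satisfy Assumptions 1–2 and $\sigma_A\ge\sigma_0$. Let $\mathcal Q_1(N,\kappa,\varepsilon)$ be the same quantity for instances where $Z^*$ is one point.

## III. Hybrid Stochastic ADMM

The augmented Lagrangian is

$$\mathcal L_\beta(w)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle+\tfrac\beta2\|Ax+By-b\|^2 .$$

Fix $s\in(0,2)$, and set $\omega=\min\{s,2-s\}$ and $\beta=400L/(\sigma_A\omega^2)$. The updates follow the order used in [1].

### A. The Update Rule of $y$

With $D_y=2I-B^\top B$, the following step is one proximal evaluation of $g$:

$$y^{k+1}=\arg\min_y\ \mathcal L_\beta(x^k,y,\lambda^k)+\tfrac\beta2\|y-y^k\|_{D_y}^2. \tag{3}$$

### B. The Inexact Update of $x$

Given an estimate $v^k$ of $\nabla f(x^k)$, set

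$$x^{k+1}=\arg\min_x\ \langle v^k-A^\top\lambda^k,x\rangle+\tfrac\beta2\|Ax+By^{k+1}-b\|^2+L\|x-x^k\|^2. \tag{4}$$

For $k\ge1$, draw independent batches $S_k,S_k'$ of size $M$ and use

$$v^k=\alpha\big[v^{k-1}+\nabla f_{S_k}(x^k)-\nabla f_{S_k}(x^{k-1})\big]+(1-\alpha)\big[v^0+\nabla f_{S'_k}(x^k)-\nabla f_{S'_k}(x^0)\big]. \tag{5}$$

The first bracket is SARAH. The second is SVRG with snapshot $x^0$.

### C. The Update Rule of $\lambda$

$$\lambda^{k+1}=\lambda^k-s\beta(Ax^{k+1}+By^{k+1}-b). \tag{6}$$

**Algorithm 1.** Let $C_1$ be the constant of Lemma 1 below, and let $K=\lceil32C_1\kappa^2\rceil$. Epoch $t=1,2,\dots$ starts at $w^0=\hat w_{t-1}$ and performs (3), (4), (6) for $k=0,\dots,K-1$. It returns $\hat w_t$, drawn uniformly from $w^1,\dots,w^K$. The estimates follow one of two schedules.

- **Schedule I.** Set $\alpha=1$, $q=\lceil\sqrt N\rceil$ and $M=\lceil2C_1q\rceil$. Use $v^k=\nabla f(x^k)$ when $q$ divides $k$, and (5) otherwise.
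- **Schedule II.** Set $\alpha=1-1/\kappa$ and $M=\lceil128C_1\kappa\rceil$, and use (5) for all $k\ge1$. Group the epochs into cycles of length $\bar t=\lceil\log_4(2+N/\kappa^2)\rceil$. At the first point $\bar w$ of a cycle, compute $\nabla f(\bar x)$. In epoch $l=0,\dots,\bar t-1$ of that cycle, take
$$v^0=\nabla f(\bar x)+\nabla f_S(x^0)-\nabla f_S(\bar x),\qquad |S|=\lceil128C_1\kappa^24^l\rceil.$$

## IV. Convergence Analysis

### A. Linear Convergence Rate

The first estimate is deterministic and holds for every gradient estimator.

**Lemma 1.** Under Assumptions 1–2 there is $C_1\ge1$, depending only on $s$ and $\sigma_A$, with the following property. For any $K\ge1$ and any vectors $v^k$, the iterates (3), (4), (6) satisfy

$$\sum_{k=1}^K\big(R(w^k)^2+L^2\|x^k-x^{k-1}\|^2\big)\le C_1\Big(\kappa^2R(w^0)^2+\sum_{k=0}^{K-1}\|v^k-\nabla f(x^k)\|^2\Big). \tag{7}$$

**Theorem 1.** Let Assumptions 1–2 hold. In both cases below, $\mathbb E R(\hat w_t)^2\le4^{-t}R(\hat w_0)^2$ for all $t\ge1$.

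(i) With Schedule I, $t$ epochs use $O((N+\sqrt N\kappa^2)\,t)$ queries.

(ii) If $Z^*$ is one point, then with Schedule II, $t$ epochs use $O(N+(\kappa^3+N/\log2N)\,t)$ queries.

Part (i) carries the known PL rate over to ADMM. The gain in (ii) comes from the inequality $L\|x^k-x^0\|\le\kappa(R(w^k)+R(w^0))$. It bounds the variance of the SVRG bracket however long the path from $x^0$ to $x^k$ has been.

### B. Local Error Bounds

**Corollary 1.** Let Assumption 1 hold, and let $Z^*$ now be any nonempty closed set of feasible pairs on which $F$ has a finite constant value $F^*$. Suppose that within distance $\varrho$ of $Z^*$, inequality (2) holds and every feasible pair has $F\ge F^*$. Start within this distance, and use Schedule I, or Schedule II if $Z^*$ is one point. Then there is an event $\mathcal E$ such that, for all $t$,

$$\mathbb P(\mathcal E)\ge1-\frac{C\kappa^4R(\hat w_0)^2}{L^2\varrho^2},\qquad \mathbb E\big[R(\hat w_t)^2\mathbf 1_{\mathcal E}\big]\le4^{-t}R(\hat w_0)^2 .$$

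The proofs are in Sections VII-A to VII-C.

## V. Lower Bounds and Optimal Complexity

**Theorem 2.** There are absolute constants $c,\kappa_0>0$ such that the following holds for $N\ge1$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le\kappa^{-2}$. Consider a randomized algorithm with at most $Q$ queries. In each case below there is an instance satisfying Assumptions 1–2, with $A=I$, $B=-I$, $b=0$, $g=0$ and $w^0=0$, on which $R(\hat w)\ge2\varepsilon R(w^0)>0$ with probability at least $1/2$.

(i) $Q\le c\,\kappa^2\min\{\sqrt N,\kappa\}\log(1/\varepsilon)$. The instance has a unique solution.

(ii) $Q\le c\,\kappa^2\min\{\sqrt N,\kappa^2\}\log(1/\varepsilon)$. The instance has a convex compact solution set.

(iii) $Q\le cN\big(1+\log(1/\varepsilon)/\log2N\big)$. The instance has strongly convex components.

Part (iii) is of a known type and is included for completeness. Taking $t=\lceil\log_2(1/\varepsilon)\rceil$ in Theorem 1 gives the main result. For $\mathcal Q_1$, use Schedule I when $N\le\kappa^2$ and Schedule II otherwise.

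**Theorem 3.** For $N\ge1$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le\kappa^{-2}$, with constants depending only on $\sigma_0$,

$$\mathcal Q_1(N,\kappa,\varepsilon)=\Theta\Big(N+\Big(\kappa^2\min\{\sqrt N,\kappa\}+\frac N{\log2N}\Big)\log\frac1\varepsilon\Big).$$

If also $N\le\kappa^4$, then

$$\mathcal Q(N,\kappa,\varepsilon)=\Theta\big(\sqrt N\kappa^2\log(1/\varepsilon)\big).$$

For $N>\kappa^4$, our bounds on $\mathcal Q$ differ by a factor $O(\log N)$.

**Remark 1 (Idea of the construction).** In a standard hard chain, every discovered direction stays in the solution. Lengthening the chain therefore increases the distance to the solution, and with it $\kappa$.

We keep only one window of the chain active, selected by a clock variable. The objective pushes the clock forward when the current hidden key is present and backward when it is absent. Moving the clock ahead therefore does not help an algorithm. The clock runs along a long curve folded into a bounded ball, and each finished window is erased. The proof is in Sections VII-D to VII-I.

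## VI. Conclusion

Under a global error bound with a unique solution, hybrid stochastic ADMM attains the optimal order of gradient complexity in the range of Theorem 3. For $\kappa^2\ll N\ll\kappa^4$, this order is smaller than what the PL inequality gives, and smaller than what is possible without uniqueness. We have not optimized the dependence on $\sigma_A$ and $s$, and the algorithm needs to know $\kappa$. The logarithmic gap for nonunique solutions with $N>\kappa^4$ is not closed here.

## References

[1] Y. Zeng, J. Bai, S. Wang, Z. Wang, "A unified inexact stochastic ADMM for composite nonconvex and nonsmooth optimization," arXiv:2403.02015, 2024.

[2] Z.-Q. Luo, P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," *Ann. Oper. Res.*, 1993.

[3] F. Huang, S. Chen, H. Huang, "Faster stochastic alternating direction method of multipliers for nonconvex optimization," *ICML*, 2019.

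[4] F. Bian, J. Liang, X. Zhang, "A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization," *Inverse Problems*, 2021.

[5] J. Bai, M. Zhang, H. Zhang, "An inexact ADMM for separable nonconvex and nonsmooth optimization," *Comput. Optim. Appl.*, 2025.

[6] Q. Tran-Dinh, N. Pham, D. Phan, L. Nguyen, "A hybrid stochastic optimization framework for composite nonconvex optimization," *Math. Program.*, 2022.

[7] A. Cutkosky, F. Orabona, "Momentum-based variance reduction in non-convex SGD," *NeurIPS*, 2019.

[8] H. Karimi, J. Nutini, M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.

[9] G. Li, T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, 2018.

[10] S. Reddi, S. Sra, B. Póczos, A. Smola, "Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization," *NeurIPS*, 2016.

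[11] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[12] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[13] Z. Li, H. Bao, X. Zhang, P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," *ICML*, 2021.

[14] P. Yue, C. Fang, Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," *COLT*, 2023.

[15] Y. Bai, Y. Liu, L. Luo, "On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition," *ICML*, 2024.

[16] Y. Peng, Z. Tang, W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[17] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

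[18] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[19] W. Wu et al., "Matching randomized bounds for finite-sum nonconvex-concave optimization," arXiv:2610.16991, 2026.

[20] J. Fearnley, P. Goldberg, A. Hollender, R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," arXiv:2011.01929, 2020.

[21] C. Bennett, "Logical reversibility of computation," *IBM J. Res. Dev.*, 1973.

[22] R. Hannah, Y. Liu, D. O'Connor, W. Yin, "Breaking the span assumption yields fast finite-sum minimization," *NeurIPS*, 2018.

[23] D. Zhou, P. Xu, Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *J. Mach. Learn. Res.*, 2020.

## VII. Supplementary

### A. Proof of Lemma 1

Put $d_x^k=x^{k+1}-x^k$, $d_y^k=y^{k+1}-y^k$, $R_k=R(w^k)$, and

$$r^k=Ax^k+By^k-b,\qquad e^k=v^k-\nabla f(x^k),\qquad h^k=A^\top\lambda^k-\nabla f(x^k).$$

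Let $|\cdot|$ be the $\ell_2$ norm of a sequence of vectors. The index runs over $0,\dots,K-1$ for $d_x,d_y,e$, over $0,\dots,K$ for $h$, and over $1,\dots,K$ for $r$.

*The multiplier.* Optimality in (4) gives $\beta A^\top r^{k+1}=h^k-e^k-2Ld_x^k$. By (6),

$$\|h^{k+1}\|\le(1-\omega)\|h^k\|+2\|e^k\|+5L\|d_x^k\|.$$

Hence $\omega|h|\le\|h^0\|+2|e|+5L|d_x|$. Since $r^k\in\operatorname{Range}(A)$, we also have $\beta\sqrt{\sigma_A}\,|r|\le|h|+|e|+2L|d_x|$. With $\Xi=\|h^0\|^2+|e|^2+L^2|d_x|^2$, Cauchy–Schwarz gives

$$|h|^2\le59\,\Xi/\omega^2,\qquad\beta^2\sigma_A|r|^2\le59\,\Xi/\omega^2. \tag{8}$$

*The Lagrangian at both ends.* The function $\mathcal L_0(\cdot,\cdot,\lambda^0)$ is $L$-weakly convex and equals $F^*$ on $Z^*$. It has a subgradient of norm at most $R_0$ at $(x^0,y^0)$. So (2) gives

$$L(\mathcal L_\beta(w^0)-F^*)\le\big(\kappa+\kappa^2/2+\beta/(2L)\big)R_0^2. \tag{9}$$

Let $u=A^+r^K$, where $A^+$ is the pseudoinverse. The pair $(x^K-u,y^K)$ is feasible, and $\sigma_A\|u\|^2\le\|r^K\|^2$. Using $\beta\sigma_A\ge2L$,

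$$F^*\le\mathcal L_0(w^K)+\langle h^K,u\rangle+\tfrac L2\|u\|^2\le\mathcal L_\beta(w^K)+\|h^K\|^2/(\beta\sigma_A). \tag{10}$$

*Descent.* Step (3) lowers $\mathcal L_\beta$ by at least $\frac\beta2\|d_y^k\|^2$. The objective in (4) is $2L$-strongly convex, so that step changes $\mathcal L_\beta$ by at most

$$-\tfrac32L\|d_x^k\|^2+\|e^k\|\|d_x^k\|\le-L\|d_x^k\|^2+\|e^k\|^2/(2L).$$

Step (6) raises it by at most $2\beta\|r^{k+1}\|^2$. Sum over $k$ and use (8), (10) and $177/400<1/2$:

$$L|d_x|^2+\tfrac\beta2|d_y|^2\le\mathcal L_\beta(w^0)-F^*+(|e|^2+\Xi)/(2L).$$

Move the $|d_x|^2$ term of $\Xi$ to the left and apply (9). This gives

$$L^2(|d_x|^2+|d_y|^2)\le C(\kappa^2R_0^2+|e|^2). \tag{11}$$

*The residual.* Optimality in (3), together with (6), gives

$$\operatorname{dist}(B^\top\lambda^{k+1},\partial g(y^{k+1}))\le\beta\big(\|r^{k+1}\|+\|d_x^k\|+2\|d_y^k\|\big).$$

The ratio $\beta/L$ depends only on $s$ and $\sigma_A$, so (8) and (11) imply (7). ∎

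### B. Proof of Theorem 1

Condition on $w^0$ and $v^0$, and let $\Sigma$ be the expectation of the left side of (7). The output of the epoch has expected squared residual at most $\Sigma/K$.

(i) The error $e^k$ vanishes when $q$ divides $k$. Otherwise

$$\mathbb E\|e^k\|^2\le\mathbb E\|e^{k-1}\|^2+L^2\,\mathbb E\|d_x^{k-1}\|^2/M.$$

Thus $\mathbb E|e|^2\le q\Sigma/M\le\Sigma/(2C_1)$. By (7), $\Sigma\le2C_1\kappa^2R_0^2\le KR_0^2/16$. An epoch costs at most $N\lceil K/q\rceil+2MK=O(N+\sqrt N\kappa^2)$ queries.

(ii) Write $e^k=e^0+m^k$. By (5), $m^k-\alpha m^{k-1}$ is the sum of two conditionally independent centered batch errors. Uniqueness and (2) give $L^2\|x^k-x^0\|^2\le2\kappa^2(R_k^2+R_0^2)$. Since $1-\alpha=1/\kappa$,

$$\mathbb E\|m^k\|^2\le\alpha\,\mathbb E\|m^{k-1}\|^2+\frac1M\mathbb E\big[L^2\|d_x^{k-1}\|^2+2R_k^2+2R_0^2\big].$$

Summing, and using $m^0=0$, we obtain

$$\mathbb E|e|^2\le2K\|e^0\|^2+\frac{4\kappa}M(\Sigma+KR_0^2).$$

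Insert this into (7). The choices of $K$ and $M$ give

$$\Sigma\le\frac{KR_0^2}{32}+2C_1K\|e^0\|^2+\frac{\Sigma+KR_0^2}{32},\qquad\text{so}\qquad\frac\Sigma K\le\frac{R_0^2}8+4C_1\|e^0\|^2. \tag{12}$$

Now condition only on the start $\bar w$ of the cycle. Suppose that its epoch $l$ starts with $\mathbb E R_0^2\le4^{-l}R(\bar w)^2$. Then

$$\mathbb E\|e^0\|^2\le\frac{L^2\,\mathbb E\|x^0-\bar x\|^2}{|S|}\le\frac{4\kappa^2R(\bar w)^2}{|S|}\le\frac{4^{-l}R(\bar w)^2}{32C_1}.$$

By (12), its output has expected squared residual at most $4^{-l-1}R(\bar w)^2$. Induction proves the rate.

The snapshot gradients of a cycle cost $O(N+\kappa^24^{\bar t})=O(N+\kappa^2)$. Each epoch costs a further $4MK=O(\kappa^3)$. So $t$ epochs cost $O(N+(\kappa^3+N/\bar t)\,t)$. Finally, either $N\le\kappa^3$, or $N/\kappa^2\ge N^{1/3}$ and $\bar t\ge c\log2N$. ∎

### C. Proof of Corollary 1

The objective in (3) is $\beta$-strongly convex and has a subgradient of norm at most $CR_k$ at $y^k$. The objective in (4) is $2L$-strongly convex and then has gradient norm at most $\|e^k\|+CR_k$ at $x^k$. Hence

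$$\|d_x^k\|+\|d_y^k\|+\|A^+r^{k+1}\|\le C(R_k+\|e^k\|)/L.$$

Stop the run at the first iterate where $R_k$ or $\|e^k\|$ exceeds $\epsilon_0=cL\varrho/\kappa$. For small $c$, (2) and the last inequality keep all iterates, including the stopping one, within $\varrho$ of $Z^*$. The same holds for the feasible pairs used in (10). Thus (7) holds with $K$ replaced by the stopping index.

Whether step $k$ is reached is decided before its batches are drawn. The variance recursions of Section B therefore remain valid with the indicator of that event inserted. Assign residual zero to the outputs of stopped runs. Section B then gives the stated rate on the event $\mathcal E$ that the run never stops.

Section B also bounds the expected stopped sum of $R_k^2+\|e^k\|^2$ in epoch $t$ by $CK4^{-t}R(\hat w_0)^2$. Markov's inequality and summation over $t$ give $\mathbb P(\mathcal E^c)\le CKR(\hat w_0)^2/\epsilon_0^2$. ∎

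### D. Registers and Hidden Directions

The remaining sections construct smooth unconstrained finite sums. Their notation is independent of Sections A–C.

Fix a smooth nondecreasing $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the gates

$$\varphi(z)=\theta(4z-1),\qquad\psi(z)=\theta(4z-2).$$

Fix a smooth 1-Lipschitz map $P:\mathbb R^d\to\mathbb R^d$ with $P(\xi)=\xi$ for $\|\xi\|\le2$, with $\|P\|\le3$, and with second derivative bounded by an absolute constant. A smooth radial truncation has these properties.

Fix $n\le N$. Split the $N$ components into $n$ groups of size at least $\lfloor N/n\rfloor$. Let $l(i)$ be the group of component $i$, and let $N_i$ be the size of that group.

A *register* is a variable $x_k\in\mathbb R^d$ together with a known length $\ell_k>0$ and an independent uniformly random orthonormal frame $o_{k,1},\dots,o_{k,n}$. Put

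$$\xi_k=\frac{x_k}{\ell_k},\quad u_k=\frac1{\sqrt n}\sum_lo_{k,l},\quad z_k=\langle u_k,P(\xi_k)\rangle,\quad z_k^{(i)}=\frac{N}{nN_i}\sqrt n\,\langle o_{k,l(i)},P(\xi_k)\rangle .$$

The *score* $z_k\in[-3,3]$ is the average of $z_k^{(i)}$ over $i$, and $N/(nN_i)\le2$.

The registers are linearly ordered. *Closing from $k$* means replacing $\varphi(z_{k'})$ and $\psi(z_{k'})$ by zero for all $k'\ge k$. This does not change a function on the open set where all these scores are below $1/4$. Register $k$ is *hidden* in a family $(f_i)$ if, after closing from $k$, each $f_i$ depends on the frames only through the earlier frames and the single vector $o_{k,l(i)}$.

**Lemma 2.** Suppose that $m_0\ge1$ registers are hidden and $d$ is large enough. If an algorithm makes fewer than $m_0n/576$ queries, then with probability at least $1/2$ the last register of its output has score below $1/4$.

*Proof.* Let $k_1<\dots<k_{m_0}$ be the hidden registers. Treat the output as one more query. Split the queries into at most $m_0$ phases of length $n_0=\lceil n/576\rceil$. Consider a modified run in which phase $j$ is answered by the functions closed from $k_j$.

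A query in phase $j$ is determined by the algorithm's randomness, the frames before $k_j$, and at most $n_0-1$ vectors of frame $k_j$. Condition on these, and fix $k\ge k_j$. The revealed vectors contribute at most $3\sqrt{(n_0-1)/n}<1/8$ to $z_k$. The rest of $u_k$ has norm at most one and a uniform direction in a subspace of dimension at least $d-n$. By the spherical cap bound, it contributes $1/8$ or more with probability at most $e^{-(d-n)/1152}$.

Take a union bound over queries and registers. For large $d$, with probability at least $1/2$, every query in every phase $j$ has $z_k<1/4$ for all $k\ge k_j$. On this event the modified and true runs coincide. ∎

We confine the registers by the wall function

$$W=\Lambda\sum_k\big(\|x_k\|-\tfrac32\ell_k\big)_+^2,$$

where $\Lambda\ge2$ is a large absolute constant.

**Lemma 3.** At a given point, suppose that $\|\nabla_{x_k}\Psi\|\le(\Lambda-2)\ell_k$, and put $g_k=\nabla_{x_k}(\Psi+W)$.

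(a) If $\|\xi_k\|\ge2$, then $\|g_k\|\ge\|x_k\|$.

(b) Suppose that $\|\xi_k\|<2$ and $\nabla_{x_k}\Psi=a_k\ell_k(\xi_k-\pi_ku_k)$ with $a_k>0$. We call $\pi_k$ the *pull*.

- If $\pi_k=0$, then $\|x_k\|\le\|g_k\|/a_k$.
- If $\pi_k\ge1$ and $\|g_k\|<a_k\ell_k/4$, then $z_k>3/4$.
- If $\pi_k=1$ and $\|g_k\|<a_k\ell_k/4$, then $\|x_k-\ell_ku_k\|=\|g_k\|/a_k$.

*Proof.* In (a), the wall gradient has norm at least $\Lambda\|x_k\|/2$, and $\ell_k\le\|x_k\|/2$.

In (b), $g_k/(a_k\ell_k)=(1+\rho)\xi_k-\pi_ku_k$, where $\rho\ge0$, and $\rho=0$ unless $\|\xi_k\|>3/2$. The first claim follows.

Next let $\pi_k\ge1$ and $z_k\le3/4$. If $\rho=0$ or $z_k\le0$, the component of this vector along $u_k$ is at most $-1/4$. Otherwise its component orthogonal to $u_k$ has norm greater than one. This proves the second claim.

In the third claim, $(1+\rho)\|\xi_k\|<5/4$, so $\rho=0$. ∎

Call a function *tame* if its absolute value, its Lipschitz constant and its smoothness constant are at most an absolute constant. Sums and products of boundedly many tame functions are tame. We also use the following fact.

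**(T)** Consider $\frac1m\sum_k\vartheta_k(\xi_{k-1},\xi_k)$, with $O(m)$ tame terms and all lengths at least $\ell$. As a function of $x$ it is bounded, $C/(\sqrt m\ell)$-Lipschitz and $C/(m\ell^2)$-smooth.

Indeed, each register occurs in at most two terms.

### E. Cascading Stages

A *stage with modulus $\varkappa\ge1$* consists of:

- a variable $X$ containing registers, the last of which has score $z_{\rm out}$;
- functions $\Phi_1,\dots,\Phi_N$ with mean $\Phi$;
- a function $H$ with values in $[0,6]$;
- a nonempty compact convex set $\mathcal S$.

Write $\Phi_{\sigma,\tau}=\Phi-\sigma H-\tau\varphi(z_{\rm out})$. The following must hold for all frames, all $\sigma\in[0,1]$ and all $\tau\in[0,2]$.

- **(S1)** Each $\Phi_i$ is $C$-smooth, $H$ and $z_{\rm out}$ are tame, $\Phi$ is coercive, and $\|\nabla\Phi(0)\|\le C$. On $\mathcal S$, $z_{\rm out}=1$ and $\Phi-H$ is constant.
- **(S2)** $\operatorname{dist}(X,\mathcal S)\le C+\varkappa\|\nabla\Phi_{\sigma,\tau}(X)\|$.
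- **(S3)** If $\|\nabla\Phi_{1,\tau}(X)\|\le1/\varkappa$, then $z_{\rm out}>3/4$ and $\operatorname{dist}(X,\mathcal S)\le\varkappa\|\nabla\Phi_{1,\tau}(X)\|$.
- **(S4)** Closing from the first register makes each $\Phi_i$ independent of the frames.

A register is hidden in the stage if it is hidden in $(\Phi_i-\sigma H)_i$ for every $\sigma$.

**Lemma 4.** Given a stage with $m_0$ hidden registers and an integer $J\ge1$, there is a family of $C$-smooth functions $f_i$ with $Jm_0$ hidden registers whose mean $f$ has the following properties.

- The set $X^*=\arg\min f$ is a product of scaled copies of $\mathcal S$.
- $\|\nabla f(0)\|\le C$, and $\operatorname{dist}(\cdot,X^*)\le C\varkappa\|\nabla f\|$ everywhere.
- If the last score is below $1/4$, then $\|\nabla f\|\ge2^{-J}/\varkappa$.

*Proof.* Take $J$ independent copies of the stage, and evaluate copy $j$ at $2^jX_j$. Put $\sigma_1=1$, $\sigma_{j+1}=\varphi(z_{\rm out}^j)$, and

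$$f_i(X_1,\dots,X_J)=\sum_{j=1}^J4^{-j}\big(\Phi_i^j-\sigma_jH^j\big).$$

Each summand is $C$-smooth and involves only two consecutive blocks, so $f_i$ is $C$-smooth. By (S4), hidden registers remain hidden. Moreover,

$$\nabla_{X_j}f=2^{-j}\nabla\Phi^j_{\sigma_j,\tau_j}(2^jX_j),\qquad\tau_j=H^{j+1}/4\ \ (j<J),\qquad\tau_J=0.$$

In particular, $\|\nabla f(0)\|\le C$. Let $X^*=\prod_j2^{-j}\mathcal S^j$.

Let $j_0$ be the first index with $\|\nabla_{X_j}f\|>2^{-j}/\varkappa$, or $J+1$ if there is none. By (S3) and induction, every $j<j_0$ has $\sigma_j=1$, $z_{\rm out}^j>3/4$ and

$$\operatorname{dist}(X_j,2^{-j}\mathcal S^j)\le\varkappa\|\nabla_{X_j}f\|.$$

For $j_0\le j\le J$, (S2) gives the same bound with an added term $C2^{-j}$. If there are such indices, the added terms sum to at most $C2^{-j_0}\le C\varkappa\|\nabla f\|$. This proves the error bound. If the last score is below $1/4$, then $j_0\le J$, which gives the gradient bound.

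Finally, $f$ is coercive and so has a minimizer. By the error bound, every minimizer lies in $X^*$. By (S1), $f$ is constant on $X^*$. Hence $X^*=\arg\min f$. ∎

### F. Folding a Long Clock into a Bounded Ball

Fix an integer $T\ge1$. For $t\in[-1,T+1]$ define a curve in $\mathbb R^{2T+1}$ by

$$\gamma(t)=\big(\gamma_0(t),\ \theta(t-1)\,\gamma_1(t)\big),\qquad\gamma_1(t)=T^{-1/2}\big(\cos(lt/T),\sin(lt/T)\big)_{l=1}^T,$$

where $\gamma_0(0)=0$ and $\gamma_0'(t)=1-(1-1/T)\theta(t-3)$. The curve and its first three derivatives are bounded by $C$. Let $e_0$ be the first coordinate vector. Since $\|\gamma_1\|=1$,

$$\gamma(t)=te_0\quad(t\le1),\qquad\langle\gamma(t),\gamma'(t)\rangle\ge1/T\quad(t\ge1). \tag{13}$$

We also have, for $h>0$,

$$\|\gamma(t+h)-\gamma(t)\|\ge c\min\{h,1\}. \tag{14}$$

For $t\le2$, this follows from the first coordinate. For $t\ge2$, use

$$\|\gamma_1(t+h)-\gamma_1(t)\|^2=\frac2T\sum_{l=1}^T\big(1-\cos(lh/T)\big).$$

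If $h\le\pi$, this is at least $4h^2/(3\pi^2)$. If $\pi\le h\le T+2\le\pi T$, then $\sum_l\cos(lh/T)\le1/(2\sin(h/2T))\le T/2$, so it is at least one.

For a small absolute $r_0\in(0,1/8)$, let

$$\mathcal T=\{\gamma(t)+\nu:\ -\tfrac12<t<T+\tfrac12,\ \nu\perp\gamma'(t),\ \|\nu\|<2r_0\}.$$

Each $p\in\mathcal T$ has only one such representation. Indeed, by (14), two candidate times differ by at most $Cr_0$. Between them $t\mapsto\|p-\gamma(t)\|^2$ is strictly convex, so it has at most one critical point.

By the implicit function theorem, $\mathcal T$ is open and the *time* $t(p)$ satisfies

$$\nabla t=\frac{\gamma'(t)}{\|\gamma'(t)\|^2-\langle\nu,\gamma''(t)\rangle}.$$

Thus $\nabla t\perp\nu$, $c\le\|\nabla t\|\le C$, and $\|\nabla^2t\|\le C$. On $\mathcal T$ put

$$\delta=(t-T)_+-(-t)_+,\qquad D=\|\nu\|^2+\delta^2.$$

Then $\nabla D=2\nu+2\delta\nabla t$ and $\|\nabla D\|\ge c\sqrt D$. The set $\{D\le3r_0^2\}$ is compact in $\mathcal T$, and on it $-\frac14<t<T+\frac14$.

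**Lemma 5.** There is a coercive $C$-smooth function $V$ on $\mathbb R^{2T+1}$ such that $V=D$ on $\{D\le r_0^2\}$ and $\|\nabla V\|\ge c/T$ everywhere else. Outside $\mathcal T$, $\nabla V(p)=2p$.

*Proof.* Let $\upsilon$ be smooth and nondecreasing, equal to the identity on $[0,2r_0^2]$ and constant on $[3r_0^2,\infty)$. On $\mathcal T$ set

$$V=\upsilon(D)+\theta(D/r_0^2-1)\|p\|^2,$$

and extend it by $\upsilon(3r_0^2)+\|p\|^2$. Only the gradient bound needs proof. Outside $\mathcal T$ it follows from $\|p\|\ge2r_0$.

Let $p\in\mathcal T$ with $D>r_0^2$. Then $\nabla V=a_1\nabla D+2a_2p$, where $a_1\ge0$ and $a_2=\theta(D/r_0^2-1)$. If $a_2$ is below a small absolute constant, then $D<2r_0^2$ and $a_1\ge1$. In that case $\|\nabla V\|\ge cr_0-Ca_2\ge cr_0/2$. Otherwise $a_2\ge c$, and there are two cases.

- If $t\ge1$, then $\delta\ge0$, and (13) gives $\langle\nabla V,\gamma'(t)\rangle\ge2a_2/T$.
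- If $t<1$, then $p=te_0+\nu$ and $\nabla t=e_0$. So $\langle\nabla D,p\rangle\ge0$ and $\|p\|^2\ge D$, which gives $\|\nabla V\|\ge2a_2r_0$. ∎

Define the cutoff $\chi=1-\theta(2D/r_0^2-1)$ on $\mathcal T$, extended by zero.

### G. A Stage with a Unique Solution

**Lemma 6.** For all integers $m\ge1$ and $1\le n\le N$, there is a stage with modulus $C\sqrt{mn}$, at least $m\sqrt n$ hidden registers, and a one-point set $\mathcal S$.

*Proof.* Set $a=1/\sqrt n$ and $T=\lceil\sqrt n\rceil$.

*Variables.* The variable $X$ consists of the clock $p$ of Section F and two kinds of registers.

- There are *keys* $r=0,\dots,T$ of length one, with scores $\zeta_r$.
- Between keys $r$ and $r+1$ there is a *window* of $2m$ registers of length $m^{-1/2}$, with scores $z_{r,1},\dots,z_{r,2m}$.

The registers are ordered as key 0, window 0, key 1, and so on. Put $z_{r,0}=\zeta_r$ and $z_{\rm out}=\zeta_T$.

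*Time weights.* Let $\eta_r(t)=\theta(9-12|t-r|)$. It equals one for $|t-r|\le2/3$ and zero for $|t-r|\ge3/4$.

Let $\mu_r=\theta_{r-1}-\theta_r\ge0$, where $\theta_{-1}=1$, $\theta_T=0$, and $\theta_r(t)=\theta(3(t-r)-1)$ for $0\le r<T$. These weights sum to one. Every $t\in(-\frac14,T+\frac14)$ is of one of two types.

- *Rest:* $|t-r|\le1/3$ for some $r$. Then $\mu_r=\eta_r=1$, and the derivatives of all the $\mu$'s vanish.
- *Handover:* $r+1/3<t<r+2/3$ for some $r<T$. Then $\mu_r+\mu_{r+1}=1$ and $\eta_r=\eta_{r+1}=1$.

*The function.* Define

$$Y_r=\frac1m\sum_{k=1}^{2m}\varphi(z_{r,k-1})(3+z_{r,k})+\frac{3+\zeta_{r+1}}m\sum_{k=m+1}^{2m}\varphi(z_{r,k})+(3+\zeta_r)\varphi(\zeta_{r+1}),$$

$$U=\sum_{r=0}^T\eta_r\varphi(\zeta_r)(3+\zeta_r)+\sum_{r=0}^{T-1}\eta_r\eta_{r+1}Y_r+\sigma\eta_0(3+\zeta_0).$$

Boundedly many terms of $U$ are nonzero near any time. So there is an absolute constant $\Gamma$ with $|\partial_tU|\le\Gamma-1$. Put

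$$G=a\Big[\Gamma(t+1)\Big(1-2\sum_{r=0}^T\mu_r(t)\psi(\zeta_r)\Big)-U\Big],$$

$$\Phi_{\sigma,\tau}=\Lambda V(p)+W+\frac a2\sum_k\ell_k^2\|P(\xi_k)\|^2+\chi(p)\,G-\tau\varphi(\zeta_T). \tag{15}$$

Here $t=t(p)$, and the sum in (15) runs over all registers. This defines $\Phi$ and $H=a\chi\eta_0(3+\zeta_0)$.

To obtain $\Phi_i$, replace the factor $3+z_{r,k}$ by $3+z_{r,k}^{(i)}$ in the first sum of each $Y_r$, for $k\le m$. The mean of the $\Phi_i$ is $\Phi$.

Let $\mathcal S$ be the point where $p=\gamma(T+a\Gamma/(2\Lambda))$, key $T$ equals its direction $u$, and all other registers vanish. We take $\Lambda\ge2\Gamma$.

*Smoothness and hiding.* The functions $az_{r,k}^{(i)}$ are tame in the rescaled variables. By (T), $aY_r$ and its component versions are tame. Also $a(T+2)\le4$. Hence $\chi G$ and its component versions are tame, with constants independent of $\Lambda$. This gives (S1).

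Close from register $(r,k)$ with $k\le m$. Every term containing a later score vanishes, and the frame of $(r,k)$ remains only in $z_{r,k}^{(i)}$. So these $Tm$ registers are hidden. Property (S4) follows in the same way.

*Pulls.* The last two terms of (15) are nonincreasing in every score. Apart from $W$, the gradient of (15) in register $k$ has norm at most $C\ell_k$. For large $\Lambda$, Lemma 3 therefore applies with $a_k=a$ and $\pi_k\ge0$. At points where $\chi=1$, differentiation gives the following bounds.

1. If $\eta_r=1$, key $r$ has pull at least $\varphi(\zeta_r)$. If $\eta_0=1$, key 0 also has pull at least $\sigma$.
2. During handover $r$, register $(r,k)$ has pull at least $\varphi(z_{r,k-1})$.
3. During handover $r$, key $r+1$ has pull at least $\frac1m\sum_{k>m}\varphi(z_{r,k})$, and key $r$ has pull at least $\varphi(\zeta_{r+1})$.

*Proof of (S2).* At any clock position, only three keys and one window can have nonzero pull. Their squared lengths sum to at most five, so those with $\|\xi_k\|<2$ have total norm at most $C$. Every other register satisfies $\|x_k\|\le\|g_k\|/a$ by Lemma 3. Lemma 5 gives $\|p\|\le C+\|\nabla_p\Phi_{\sigma,\tau}\|$. The point $\mathcal S$ has norm at most $C$, so (S2) follows.

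*Proof of (S3).* Let $\sigma=1$ and $\epsilon:=\|\nabla\Phi_{1,\tau}\|\le c_1a/\sqrt m$, for a small absolute $c_1$.

First we locate the clock. Outside $\{D\le r_0^2\}$, $\chi$ vanishes, and the clock gradient has norm at least $c/T\ge ca/2$. On $\{r_0^2/2\le D\le r_0^2\}$, its norm is at least $c\Lambda r_0-C\ge1$ for large $\Lambda$. Hence $D<r_0^2/2$ and $\chi=1$ near $p$. Then

$$\nabla_p\Phi_{1,\tau}=2\Lambda\nu+(2\Lambda\delta+\partial_tG)\nabla t.$$

The two terms are orthogonal, so

$$\|\nu\|+|2\Lambda\delta+\partial_tG|\le C\epsilon\le a/2. \tag{16}$$

Next we determine the keys. By Lemma 3, every register has $\|\xi_k\|<2$, and a pull of at least one forces a score above $3/4$. By bound 1, a key with $\eta_r=1$ has either $\zeta_r<1/2$ or $\zeta_r>3/4$. So $\psi(\zeta_r)\in\{0,1\}$.

During handover $r$, these values agree for keys $r$ and $r+1$. If $\zeta_r>3/4$, bound 2 raises all the window scores above $3/4$, one after another, and bound 3 gives $\zeta_{r+1}>3/4$. Conversely, if $\zeta_{r+1}>3/4$, bound 3 gives $\zeta_r>3/4$.

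Thus, at both types of time,

$$\iota:=\sum_r\mu_r\psi(\zeta_r)\in\{0,1\},\qquad\sum_r\mu_r'\psi(\zeta_r)=0.$$

It follows that $\partial_tG=a[\Gamma(1-2\iota)-\partial_tU]$.

Suppose that $\iota=0$. Then $\partial_tG\ge a$, and (16) forces $\delta<0$, that is, $t<0$. There $\mu_0=\eta_0=1$, and key 0 has pull at least $\sigma=1$. This gives $\iota=1$, a contradiction.

So $\iota=1$ and $\partial_tG\le-a$. Now (16) forces $T<t<T+1/4$, and hence $\zeta_T>3/4$. In this region $U=3+\zeta_T$ and $\partial_tG=-a\Gamma$. By (16), $p$ is within $C\epsilon$ of its value in $\mathcal S$. Key $T$ has pull exactly one, and all other pulls vanish. Lemma 3 gives $\operatorname{dist}(X,\mathcal S)\le C\epsilon/a$.

This proves (S3) with $\varkappa=C\sqrt m/a$. ∎

### H. A Stage with a Convex Solution Set

**Lemma 7.** For all integers $m\ge1$ and $1\le n\le N$, there is a stage with modulus $5\sqrt m\,n^{1/4}$ and $m$ hidden registers.

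*Proof.* Set $a=1/\sqrt n$ and $\ell=(am)^{-1/2}$, so that $a\ell=1/(\sqrt m\,n^{1/4})\le1$. Take registers $0,\dots,2m$ of length $\ell$, followed by one key of length one with score $\zeta=z_{\rm out}$. With the convention $\varphi(z_{-1})=\sigma$, define

$$E=\frac1m\sum_{k=0}^{2m}\Big[\tfrac12\|P(\xi_k)\|^2+6-\varphi(z_{k-1})(3+z_k)\Big]\ge0,$$

$$Y=\varphi(\zeta)+\frac{1-\varphi(\zeta)}m\sum_{k=m+1}^{2m}\varphi(z_k),$$

$$\Phi_{\sigma,\tau}=W+(1-\psi(\zeta))E+\tfrac12\|P(\xi_{\rm key})\|^2-Y(3+\zeta)-\tau\varphi(\zeta).$$

Thus $H=(1-\psi(\zeta))(3+z_0)/m$. The components are

$$\Phi_i=\Phi-\frac1m\sum_{k=1}^m\varphi(z_{k-1})\big(z_k^{(i)}-z_k\big).$$

Let $\mathcal S$ be the set where the key equals its direction $u$ and $\|x_k\|\le\frac32\ell$ for $0\le k\le2m$.

Since $m\ell^2=\sqrt n$, (T) shows that $E$ and $Y$ are tame and that $\Phi_i-\Phi$ is $C$-smooth. On $\mathcal S$ we have $W=0$ and $\psi(\zeta)=Y=1$. This gives (S1). As in Lemma 6, closing the gates shows that (S4) holds and that registers $1,\dots,m$ are hidden.

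Apart from $W$, the gradient in register $k\le2m$ has norm at most $Ca\ell$. Its distance to the ball of radius $\frac32\ell$ is therefore at most $\|g_k\|+Ca\ell$. We have $(2m+1)a^2\ell^2\le3$. By Lemma 3(a), the key is within $3+\|g_{\rm key}\|$ of $u$. This proves (S2).

For (S3), let $\sigma=1$ and $\|\nabla\Phi_{1,\tau}\|\le a\ell/5$. By Lemma 3(a), all $\|\xi_k\|<2$. Lemma 3(b) applies to the key with $a_k=1$ and pull at least $Y$.

Suppose that $\zeta\le1/2$. Then $\psi(\zeta)=0$, and Lemma 3(b) applies to register $k$ with $a_k=a$ and pull at least $\varphi(z_{k-1})$. By induction, all $z_k>3/4$. Then $Y=1$, which forces $\zeta>3/4$, a contradiction.

So $\zeta>1/2$. Again $Y=1$, and hence $\zeta>3/4$. In this region the key has pull exactly one, and the other registers enter only through $W$. Therefore $\operatorname{dist}(X,\mathcal S)\le\|\nabla\Phi_{1,\tau}\|$. ∎

### I. Proof of Theorem 2

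Suppose that the $f_i$ are $L$-smooth and $L\operatorname{dist}(x,X^*)\le\kappa'\|\nabla f(x)\|$ for all $x$. Embed $f$ in (1) with $A=I$, $B=-I$, $b=0$ and $g=0$. Then

$$\|\nabla f(x)\|\le\sqrt2R(w),\qquad R(0)=\|\nabla f(0)\|,$$

and (2) holds with constant $2\kappa'+1$. Multiplying the $f_i$ by a constant gives any prescribed $L$.

In each case below we apply Lemma 2 and then fix the frames by averaging. Let $\bar\kappa=\kappa/C_2$ for a large absolute constant $C_2\ge8$, and take $\kappa_0=C_2$. In (i) and (ii), set

$$J=\lfloor\log_2(1/(\kappa\varepsilon))\rfloor\ge\tfrac14\log_2(1/\varepsilon).$$

(i) Apply Lemmas 6 and 4 with $n=\min\{N,\lfloor\bar\kappa^2\rfloor\}$ and $m=\lfloor\bar\kappa^2/n\rfloor$. The modulus is at most $C\bar\kappa$. For large $C_2$, Assumption 2 therefore holds with constant $\kappa$, and the solution is unique. If the last score is below $1/4$, then

$$R(\hat w)\ge\frac{2^{-J}}{C\bar\kappa}\ge\frac{C_2\varepsilon}C\ge2\varepsilon R(0).$$

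The origin has last score zero, so $R(0)>0$. By Lemma 2, the last score of the output is below $1/4$ with probability at least $1/2$, unless the number of queries is at least

$$Jm\sqrt n\cdot n/576\ge c\,\kappa^2\min\{\sqrt N,\kappa\}\log(1/\varepsilon).$$

(ii) Apply Lemmas 7 and 4 with $n=\min\{N,\lfloor\bar\kappa^4\rfloor\}$ and $m=\lfloor\bar\kappa^2/\sqrt n\rfloor$. The solution set is convex and compact. The same argument gives the threshold

$$Jmn/576\ge c\,\kappa^2\min\{\sqrt N,\kappa^2\}\log(1/\varepsilon).$$

(iii) Take $n=N$ and $\rho=C_3\sqrt N$, with $C_3\ge2$ large. Use $J=1+\lfloor\log(1/(8\varepsilon))/\log\rho\rfloor$ registers, and put $\ell_k=\rho^{-k}$ for $0\le k\le J$. With the convention $\varphi(z_0)=1$, set

$$f_i(x)=\tfrac12\|x\|^2-\frac{\sqrt N}\rho\sum_{k=1}^J\ell_{k-1}^2\,\varphi(z_{k-1})\,\big\langle o_{k,l(i)},P(x_k/\ell_{k-1})\big\rangle .$$

The subtracted term is $C\sqrt N/\rho$-smooth. For large $C_3$, each $f_i$ is therefore $\frac12$-strongly convex and $\frac32$-smooth, and (2) holds with constant $7$.

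The minimizer is $x_k=\ell_ku_k$, and $\|\nabla f(0)\|=\ell_1$. If $z_J<1/4$, then $\|x_J-\ell_Ju_J\|\ge\frac34\ell_J$, because $P$ is 1-Lipschitz. Strong convexity then gives

$$R(\hat w)\ge\ell_J/4\ge2\varepsilon R(0).$$

All $J$ registers are hidden, so Lemma 2 gives the threshold $NJ/576\ge cN(1+\log(1/\varepsilon)/\log2N)$. ∎
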